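# OPTIMAL REMAINDERS FOR EFFICIENT ESTIMATORS FROM A ROBBINS–MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let θ be the root of an unknown regression function M, and let β be the slope there. Ruppert (1988) showed that two estimators from a slowly convergent Robbins–Monro (RM) process, the mean of the iterates and the zero of the least-squares line, have the form $\theta-\bar\epsilon_n/\beta+R_n$. Here $\bar\epsilon_n$ is the mean observation error and $R_n=o(n^{-1/2})$. For the mean, the best order of $R_n$ is in general $n^{-2/3}$. This paper finds the smallest order attainable by any sequential design and any estimator.

When the sample size is not fixed in advance, the answer is $n^{-3/4}$. We obtain the limit law of the least-squares remainder and show that it has this order when the steps are $Dn^{-3/4}$.

When the sample size is fixed in advance, the answer is $(\log n)/n$. It is attained, in any dimension, by the arithmetic mean of a process that follows RM for half of the experiment and then steers the sum of the responses toward zero. The slope is never estimated. If the sample size is known only to lie between N and N + w, where w ≤ N, the optimal order is $(\log N+w^{1/4})/N$.

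## 1. INTRODUCTION.

An experimenter selects levels $X_1,X_2,\dots$ one at a time and observes $Y_n=M(X_n)+\epsilon_n$, where the errors have conditional mean zero. To locate the root θ of M, Robbins and Monro (1951) proposed

$$X_{n+1}=X_n-a_nY_n. \tag{1}$$

Write $\beta=\dot M(\theta)$. The last iterate is efficient if $a_n=1/(\beta n)$, but β is seldom known; see Chung (1954) and Lai and Robbins (1979).

Ruppert (1988) took $a_n=Dn^{-\alpha}$ with $1/2<\alpha<1$. He studied the mean $\bar X_n$ and the least-squares root $\hat\theta_n$ of Frees and Ruppert (1987). His Theorem 3.3 represents each as

$$\theta-\beta^{-1}\bar\epsilon_n+R_n. \tag{2}$$

The stated remainders are $o(n^{-1/2})$ for the mean and $O(n^{\alpha/2-1}\log\log n)$ for $\hat\theta_n$. Efficiency follows for every D. Polyak and Juditsky (1992) treated the mean in several dimensions. Yu, Banerjee and Ritov (2025) proved efficiency of a fitted line following a different design.

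Much later work concerns what is lost by ignoring $R_n$. For the mean, the bounds of Moulines and Bach (2011) contain terms of orders $n^{\alpha/2-1}$ and $n^{-\alpha}$, which balance at $n^{-2/3}$. Gadat and Panloup (2023) refined the resulting mean square error. Belomestny, Naumov and Samsonov (2026) and Zhang and Xie (2026) gave lower bounds showing that the law of the standardized mean does not in general approach its limit faster than $n^{-1/4}$.

Better higher-order terms are known when one realization of the noise can be evaluated at two levels. Sheshukova et al. (2024) extrapolate two coupled runs, with steps chosen from the sample size, and obtain a second-order term $n^{-3/4}$ in the root mean square error. The method of Li, Mou, Wainwright and Jordan (2022) has a second-order term $n^{-3/2}$ in mean square. Such repeated evaluation is unavailable in the RM experiment, where each trial gives one response.

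This paper determines the best order of $R_n$ in that experiment. We first sharpen Ruppert's theorem under his own assumptions: the remainder of $\hat\theta_n$ has order $n^{-\alpha}+n^{\alpha-3/2}$, which is $n^{-3/4}$ at $\alpha=3/4$. We then give a design, depending on n, for which the arithmetic mean has remainder $O((\log n)/n)$. Its normal approximation is accurate to $O(n^{-1/2}\log n)$ in Wasserstein distance. Finally, we prove that each of the two remainder orders is optimal in its setting.

The new design borrows two ideas. Feedback from the cumulative response is due to Bather (1989), who used decreasing gains; see also Schwabe (1994). Our gains increase, like the reciprocal of the time remaining. That is the drift of a Brownian bridge, and Jasin (2014) used a similar correction to obtain logarithmic loss in a pricing problem.

Section 2 fixes the setting and section 3 states the results. The proofs are in section 4, and section 5 discusses their scope.

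## 2. NOTATION, DEFINITIONS, AND ASSUMPTIONS.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|Z\|_q=(E|Z|^q)^{1/q}$. A bar denotes the mean of the first n terms. Formula (2) of item 4.3 is cited elsewhere as (4.3.2).

**ASSUMPTION 2.1:** The measurable map $M:\mathbb R^d\to\mathbb R^d$ vanishes at θ and has an invertible derivative β there. For a filtration $\{\mathscr F_k\}$, the level $X_k$ is $\mathscr F_{k-1}$ measurable and $Y_k=M(X_k)+\epsilon_k$ is $\mathscr F_k$ measurable. Writing $E_k$ for expectation given $\mathscr F_k$, we have $E_{k-1}\epsilon_k=0$.

**DEFINITIONS 2.2:** Put

$$S_n=\sum_{i=1}^nY_i,\qquad r(x)=M(x)-\beta(x-\theta).$$

The *remainder* of an estimator T based on n observations is

$$R_n(T)=T-\theta+\beta^{-1}\bar\epsilon_n .$$

When d = 1, put $\sigma_k^2=E_{k-1}\epsilon_k^2$ and

$$\hat\beta_n=\frac{\sum_{i\le n}Y_i(X_i-\bar X_n)}{\sum_{i\le n}(X_i-\bar X_n)^2},\qquad \hat\theta_n=\bar X_n-\bar Y_n/\hat\beta_n .$$

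If a denominator vanishes, take $\hat\theta_n=\bar X_n$.

**ASSUMPTION 2.3 (local):** Here d = 1, M is twice continuously differentiable near θ, and β > 0. Almost surely, $X_n\to\theta$, $\sigma_n^2$ tends to a constant $\sigma^2>0$, and $\sup_nE_{n-1}|\epsilon_n|^{q}<\infty$. The constant q exceeds $4/\alpha$, where α is the step exponent.

**ASSUMPTION 2.4 (global):** There are constants $0<\mu\le L$ and $q\ge4$ such that, for all x and k,

$$\langle M(x),x-\theta\rangle\ge\mu|x-\theta|^2,\qquad |M(x)|\le L|x-\theta|,\qquad |r(x)|\le L|x-\theta|^2,$$

$$E_{k-1}|\epsilon_k|^q\le L^q(1+|X_k-\theta|)^q,\qquad \|X_1-\theta\|_q\le L .$$

**DEFINITION 2.5:** The *slow RM design* is (1.1) with $a_n=Dn^{-\alpha}$, $D>0$ and $1/2<\alpha<1$.

The *steered design* with horizon $n\ge2$ and constant $D\ge1$ uses

$$m=\lceil n/2\rceil,\qquad t_k=D^2+\min(k,n-k),\qquad a_k=D/t_k,$$

and sets

$$X_{k+1}=\begin{cases}X_k-a_kY_k,&1\le k<m,\\ X_m-a_kS_k,&m\le k\le n.\end{cases}$$

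No observation is taken at $X_{n+1}$.

**DEFINITION 2.6:** Let $\mathscr M$ be the class of infinitely differentiable $M:\mathbb R\to\mathbb R$ with $1/2\le\dot M\le2$, $|\ddot M|\le1$, and root in $[-1,1]$. A *procedure* specifies each $X_k$ as a measurable function of $(U,Y_1,\dots,Y_{k-1})$ and each estimator $T_n$ as a measurable function of $(U,Y_1,\dots,Y_n)$. Here U is an independent randomization. Under $P_M$ the regression function is M and the errors are independent standard normal variables.

**REMARKS 2.7:** Assumption 2.3 collects the hypotheses of Ruppert (1988). The conditions on M in 2.4 hold for the gradient of a strongly convex function with bounded, Lipschitz Hessian, although M need not be a gradient. They imply that $\beta$ and $\beta^{-1}$ have operator norms at most L and $1/\mu$. If $X_1=0$, every model in 2.6 satisfies 2.4 with $\mu=1/2$, $L=2$ and $q=4$.

## 3. MAIN RESULTS.

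**THEOREM 3.1:** Assume 2.1 and use the slow RM design.

(a) Under 2.3, almost surely,

$$R_n(\hat\theta_n)=O\big(n^{-\alpha}+n^{\alpha-3/2}(\log n\,\log\log n)^{1/2}\big). \tag{1}$$

Moreover, let $b=\ddot M(\theta)D\sigma^2/\{4\beta^2(1-\alpha)\}$. There are random variables $(G_n,G_n')$, converging in distribution to a pair of independent standard normal variables, such that

$$R_n(\hat\theta_n)=\frac{\sigma\sqrt{1-\alpha}}{D\beta^2}\,n^{\alpha-3/2}G_nG_n'-\{b+o_P(1)\}n^{-\alpha}, \tag{2}$$

$$R_n(\bar X_n)=\frac{\sigma}{\beta\sqrt{2\beta D}}\,n^{\alpha/2-1}G_n-\{b+o_P(1)\}n^{-\alpha}. \tag{3}$$

(b) Suppose instead that 2.4 holds, d = 1, and $\sigma_k^2\ge\mu$ for all k. Then

$$R_n(\hat\theta_n)=O_P(n^{-\alpha}+n^{\alpha-3/2})$$

as $n\to\infty$, uniformly over all models with the same μ and L.

**THEOREM 3.2:** Assume 2.1 and 2.4. There are $D_0$ and C, depending only on μ, L and q, such that for all $D\ge D_0$ and $n\ge2$ the steered design satisfies

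$$\|R_n(\bar X_n)\|_{q/2}\le C\,\frac{D^2\log n+D^4}{n} \tag{1}$$

and

$$\sum_{k=1}^n\|X_k-\theta\|_q^2\le C(D^2\log n+D^4),\qquad \|S_n\|_q\le CD^2 . \tag{2}$$

**COROLLARY 3.3:** In Theorem 3.2 fix $D\ge D_0$. Suppose that $Y_k=H(X_k,\omega_k)$, where the $\omega_k$ are identically distributed, and $\omega_k$ is $\mathscr F_k$ measurable and independent of $\mathscr F_{k-1}$. Suppose also that $M(x)=EH(x,\omega_1)$ and $\|H(x,\omega_1)-H(\theta,\omega_1)\|_q\le L|x-\theta|$. Let Γ be the covariance matrix of $\beta^{-1}H(\theta,\omega_1)$. Then

$$\Big\|\bar X_n-\theta+\frac1n\sum_{k=1}^n\beta^{-1}H(\theta,\omega_k)\Big\|_{q/2}=O\Big(\frac{\log n}n\Big), \tag{1}$$

$$\|\bar X_n-\theta\|_2=(\operatorname{tr}\Gamma/n)^{1/2}+O\Big(\frac{\log n}n\Big). \tag{2}$$

Fix a vector v with $v^{T}\Gamma v>0$. Let $F_n$ be the distribution function of $\sqrt n\,v^T(\bar X_n-\theta)/(v^T\Gamma v)^{1/2}$, and let Φ be the standard normal one. Then

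$$\int|F_n-\Phi|=O\Big(\frac{\log n}{\sqrt n}\Big),\qquad \sup|F_n-\Phi|=O\Big(\Big(\frac{\log n}{\sqrt n}\Big)^{q/(q+2)}\Big). \tag{3}$$

**THEOREM 3.4:** There are positive absolute constants c, C and $N_0$ with the following property. Let $N\ge N_0$ and $0\le w\le N$ be integers, and put $\rho=\log N+w^{1/4}$.

(a) For every procedure, which may depend on N and w, there are $n\in[N,N+w]$ and $M\in\mathscr M$ such that

$$P_M\{|R_n(T_n)|\ge c\rho/n\}\ge1/8 .$$

(b) Some procedure satisfies $\|R_n(T_n)\|_2\le C\rho/n$ under $P_M$, for all $n\in[N,N+w]$ and all $M\in\mathscr M$.

**DISCUSSION 3.5:** The case w = 0 of Theorem 3.4 shows that the order in (3.2.1) is optimal, including the logarithm. A procedure that does not use the sample size is subject to the case w = N for every large N. Hence its remainder cannot be $o_P(n^{-3/4})$ uniformly on $\mathscr M$. By Theorem 3.1(b), least squares with $\alpha=3/4$ is optimal among such procedures, whatever the value of D.

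For $\alpha>2/3$, (3.1.1) improves Ruppert's bound on the least-squares remainder by a power of n. For $\alpha<2/3$ and $\ddot M(\theta)\ne0$, (3.1.2) shows that his bound needs an extra term $O(n^{-\alpha})$. That term appears in his proof but not in his statement. The two orders in (3.1.3) are known, and the formula is included for comparison.

The constant $D_0$ need not be known. Take $D=D_n\to\infty$ as slowly as desired, with $D_n^2\le\log n$. The remainder is then $O(D_n^2(\log n)/n)$ in every model satisfying 2.4.

## 4. PROOFS AND TECHNICAL COMPLEMENTS.

Except in the first part of 4.7, we translate so that θ = 0. The letter C denotes a constant that may change from line to line.

**Lemma 4.1:** For any design,

$$nR_n(\bar X_n)=\beta^{-1}\Big\{S_n-\sum_{i\le n}r(X_i)\Big\}. \tag{1}$$

If d = 1 and $\tilde\beta\neq0$, then

$$nR_n(\bar X_n-\bar Y_n/\tilde\beta)=\Big(\frac1\beta-\frac1{\tilde\beta}\Big)S_n-\frac1\beta\sum_{i\le n}r(X_i). \tag{2}$$

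**Proof:** Sum $Y_i=\beta X_i+r(X_i)+\epsilon_i$ to get (1). Subtract $S_n/\tilde\beta$ to get (2). □

**Lemma 4.2:** Let $q\ge2$, and let $\xi,\zeta\in L^q$ satisfy $E(\zeta\mid\xi)=0$. Then

$$\|\xi+\zeta\|_q^2\le\|\xi\|_q^2+(q-1)\|\zeta\|_q^2 . \tag{1}$$

Under 2.1 and 2.4 there are $a^*\in(0,1/\mu]$ and C, depending only on μ, L and q, such that

$$\|X_k-aY_k\|_q^2\le(1-\mu a)\|X_k\|_q^2+Ca^2 \tag{2}$$

whenever $0<a\le a^*$ and $X_k\in L^q$.

**Proof:** Inequality (1) is known (see Rio (2009) for d = 1), and we recall the argument. We may assume $\|\xi\|_q>0$. Then $g(t)=E|\xi+t\zeta|^q$ is positive by Jensen's inequality, and $g'(0)=0$. Hölder's inequality gives $g''\le q(q-1)g^{1-2/q}\|\zeta\|_q^2$. Therefore $(g^{2/q})''\le2(q-1)\|\zeta\|_q^2$, and integrating twice yields (1).

By 2.4,

$$|x-aM(x)|^2\le(1-2\mu a+L^2a^2)|x|^2,\qquad \|\epsilon_k\|_q\le L(1+\|X_k\|_q).$$

Apply (1) with $\xi=X_k-aM(X_k)$ and $\zeta=-a\epsilon_k$, and take $a^*$ small. □

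**Lemma 4.3:** Assume 2.1 with d = 1, and use the slow RM design. Put $A_n=\sum a_i$, $V_n=\sum X_i^2$ and $Q_n=\sum X_i\epsilon_i$, where unmarked sums run over $i\le n$.

(a) Under 2.4, uniformly over models with the same μ and L,

$$S_n=O_P(a_n^{-1/2}),\qquad |\bar X_n|+|\bar\epsilon_n|=O_P(n^{-1/2}),\qquad Q_n=O_P(A_n^{1/2}), \tag{1}$$

$$\sum|r(X_i)|=O_P(A_n),\qquad \sum|X_ir(X_i)|=o_P(A_n^{1/2}), \tag{2}$$

$$2\beta V_n=\sum a_i\sigma_i^2+O_P(A_n^{1/2}). \tag{3}$$

(b) If in addition $\sigma_i^2\to\sigma^2>0$ almost surely, then

$$\big(S_n\sqrt{2\beta a_n}/\sigma,\ \ Q_n\sqrt{2\beta/A_n}/\sigma^2\big) \tag{4}$$

converges in distribution to a pair of independent standard normal variables.

(c) All these conclusions, apart from uniformity, also hold under 2.3.

**Proof:** (a) We may take q = 4. For large i we have $a_i\le a^*$ and $a_i-a_{i+1}\le\mu a_i^2/2$. For such i, (4.2.2) carries the bound $\|X_i\|_4^2\le Ka_i$ from i to i + 1, provided $K\ge2C/\mu$. Linear growth controls the finitely many earlier steps. Thus

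$$\|X_i\|_4^2\le Ca_i,\qquad \|\epsilon_i\|_4\le C. \tag{5}$$

Orthogonality of martingale differences now gives the bounds on $\bar\epsilon_n$ and $Q_n$. We also obtain (2), because $\sum a_i^{3/2}=o(A_n^{1/2})$ when $\alpha>1/2$.

Let $e_1=1/a_1$, and let $e_i=1/a_i-1/a_{i-1}$ for $i>1$. Then $e_i=O(i^{\alpha-1})$ and $e_i-e_{i+1}=O(i^{\alpha-2})$. Since $Y_i=(X_i-X_{i+1})/a_i$, summation by parts gives

$$S_n=-X_{n+1}/a_n+\sum e_iX_i . \tag{6}$$

By (5), $E|S_n|\le Cn^{\alpha/2}$. The identity $\beta\sum X_i=S_n-\sum r(X_i)-n\bar\epsilon_n$ then gives $E|\sum X_i|\le C\sqrt n$, which completes (1). A second summation by parts shows that

$$E\Big|\sum e_iX_i\Big|\le Cn^{\alpha-1/2}=o(a_n^{-1/2}). \tag{7}$$

Square the recursion, divide by $a_i$, and sum. This gives

$$2\sum X_iY_i=\sum a_iY_i^2+\sum e_iX_i^2-X_{n+1}^2/a_n .$$

The last two terms are $O_P(\log n)$ by (5). The difference $Y_i^2-\sigma_i^2$ equals $M(X_i)^2$ plus a martingale difference of bounded variance. Since $\sum_1^\infty a_i^2<\infty$, it follows that $\sum a_iY_i^2=\sum a_i\sigma_i^2+O_P(1)$. Finally, $\sum X_iY_i=\beta V_n+\sum X_ir(X_i)+Q_n$. This proves (3).

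(b) Fix $\gamma\in(\alpha,1)$. Put $n'=n-\lfloor n^\gamma\rfloor$ and $p_i=\prod_{j=i+1}^n(1-\beta a_j)$. Then

$$X_{n+1}=p_{n'}X_{n'+1}-\sum_{n'<i\le n}a_ip_i\{\epsilon_i+r(X_i)\}.$$

We have $p_{n'}\to0$, and $a_i/a_n\to1$ uniformly for $n'<i\le n$. Telescoping $p_i$ and $p_i^2$ gives

$$\sum_{n'<i\le n}a_ip_i\le1/\beta,\qquad \sum_{n'<i\le n}a_i^2p_i^2\sim a_n/(2\beta).$$

Together with (5)–(7), these facts yield

$$a_n^{1/2}S_n=a_n^{-1/2}\sum_{n'<i\le n}a_ip_i\epsilon_i+o_P(1),\qquad A_n^{-1/2}Q_n=A_n^{-1/2}\sum_{i\le n'}X_i\epsilon_i+o_P(1).$$

The two martingale sums involve disjoint indices. Their conditional variances converge in probability to $\sigma^2/(2\beta)$ and, by (3), to $\sigma^4/(2\beta)$.

By (5), $\sum_1^\infty X_i^4<\infty$ almost surely, so $\sup_iE_{i-1}\epsilon_i^4<\infty$ almost surely. The sums of conditional fourth moments are therefore $O(a_n)$ and $O(A_n^{-2})$, and the conditional Lindeberg condition holds. A square-integrable martingale array satisfying that condition, with a constant limiting conditional variance, is asymptotically normal (Hall and Heyde (1980), Corollary 3.1). Applying this to linear combinations proves (b).

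(c) Choose $\eta>0$ so that $\beta/2\le M(x)/x\le2\beta$ and $|r(x)|\le Cx^2$ for $0<|x|\le\eta$. Let $\tilde M$ equal M on $[-\eta,\eta]$ and $\beta x$ elsewhere. Adjoin independent random signs $s_i$, and put

$$\chi_i=I\{E_{i-1}\epsilon_i^4\le K\},\qquad \tilde\epsilon_i=\chi_i\epsilon_i+(1-\chi_i)\sigma s_i .$$

Run the recursion from a time j onward with $\tilde M$ and $\tilde\epsilon_i$, starting at $X_jI\{|X_j|\le\eta\}$. The proofs of (a) and (b) apply to this process, with sums starting at j.

It agrees with the original process on the event that $|X_i|\le\eta$ and $\chi_i=1$ for all $i\ge j$. By 2.3, this event has probability arbitrarily near 1 for suitable j and K. The terms with $i<j$ change each sum by $O_P(1)$, which affects none of (1)–(4). □

**4.4 Proof of Theorem 3.1:** We have

$$\hat\beta_n-\beta=\frac{Q_n+\sum X_ir(X_i)-\bar X_n\{n\bar\epsilon_n+\sum r(X_i)\}}{V_n-n\bar X_n^2}=\frac{Q_n+o_P(A_n^{1/2})}{V_n+O_P(1)}, \tag{1}$$

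by Lemma 4.3 and $A_n=o(\sqrt n)$.

In case (b), (4.3.3) gives $V_n\ge\mu A_n/(2L)-O_P(A_n^{1/2})$. Hence $\hat\beta_n-\beta=O_P(A_n^{-1/2})$ uniformly. Since $\beta\ge\mu$, (4.1.2) gives

$$nR_n(\hat\theta_n)=O_P\{(a_nA_n)^{-1/2}+A_n\},$$

which is the assertion.

In case (a), $V_n/A_n\to\sigma^2/(2\beta)$ in probability, and $A_n\sim na_n/(1-\alpha)$. Define

$$G_n=\frac{S_n\sqrt{2\beta a_n}}{\sigma},\qquad G_n'=\frac{\beta}{\hat\beta_n}(\hat\beta_n-\beta)\Big\{\frac{na_n}{2\beta(1-\alpha)}\Big\}^{1/2}.$$

By (1) and (4.3.4), this pair has the stated limit. Since $X_i\to0$ and $V_n\to\infty$, Taylor's theorem gives $\sum r(X_i)=\{\ddot M(0)/2+o_P(1)\}V_n$. Substitution in Lemma 4.1 proves (3.1.2) and (3.1.3).

For (3.1.1) we use three almost sure orders, established under 2.3 by Ruppert (1988, Lemma 5.2, Lemma 5.6 and (5.7.4)):

$$X_n=O(n^{-\alpha/2}\sqrt{\log n}),\qquad V_n=O(n^{1-\alpha}),\qquad \hat\beta_n-\beta=O(n^{(\alpha-1)/2}\sqrt{\log\log n}).$$

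The first of these and (4.3.6) give $S_n=O(n^{\alpha/2}\sqrt{\log n})$. Now apply (4.1.2). □

**4.5 Proof of Theorem 3.2:** Take $D_0=\max(1,1/a^*,10/\mu)$. Then $a_k\le1/D\le a^*$ for every k. Write $x_k=\|X_k\|_q^2$. The constants below do not depend on D or n.

*The first half.* We claim that, for a constant K,

$$x_k\le KD^2/(k+D^2),\qquad 1\le k\le m. \tag{1}$$

This holds at k = 1 if $K\ge2L^2$. Suppose it holds at some $k<m$, and put $t=k+D^2$. If K is at least the constant in (4.2.2), then

$$x_{k+1}\le\Big(1-\frac{\mu D}t\Big)\frac{KD^2}t+\frac{KD^2}{t^2}\le KD^2\Big(\frac1t-\frac1{t^2}\Big)\le\frac{KD^2}{t+1}.$$

This proves (1). In particular $\|\epsilon_k\|_q\le C$ for $k\le m$. By (4.2.1),

$$\|S_m\|_q\le L\sum_{k\le m}x_k^{1/2}+C\sqrt m\le CD\sqrt m .$$

Since $m\le t_m\le m+D^2$ and $X_{m+1}=X_m-a_mS_m$, we obtain

$$x_m\le KD^2/t_m,\qquad x_{m+1}\le CD^4/t_m . \tag{2}$$

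*The second half.* Let $m<k\le n$ and put $\delta=1/t_k\le1$. Then $t_{k-1}=t_k+1$, so $a_k=(1+\delta)a_{k-1}$. Also $X_k-a_{k-1}Y_k=X_m-a_{k-1}S_k$. Therefore

$$X_{k+1}=(1+\delta)(X_k-a_{k-1}Y_k)-\delta X_m .$$

For real y and z, the Cauchy–Schwarz inequality gives

$$\{(1+\delta)y+\delta z\}^2\le(1+2\delta)\{(1+\delta)y^2+\delta z^2\}\le(1+5\delta)y^2+3\delta z^2 .$$

Combine this with the triangle inequality, (4.2.2), and $D\delta/2\le a_{k-1}\le D\delta$. The result is

$$x_{k+1}\le(1+5\delta)\{(1-\mu D\delta/2)x_k+CD^2\delta^2\}+3\delta x_m .$$

The coefficient of $x_k$ is at most 1, because $\mu D\ge10$. By (2) and $t_k\le t_m$, we have $x_m\le KD^2\delta$. Thus $x_{k+1}\le x_k+CD^2/t_k^2$. Since $\sum_{i\ge0}(t+i)^{-2}\le2/t$ for $t\ge1$, summation gives

$$x_{k+1}\le C(D^4/t_m+D^2/t_k),\qquad m\le k\le n. \tag{3}$$

*Conclusion.* Summing (1) and (3) proves the first bound in (3.2.2). At k = n we have $t_n=D^2\le t_m$ and $a_n=1/D$. Hence

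$$\|S_n\|_q=D\|X_m-X_{n+1}\|_q\le CD^2 .$$

Finally, $\|\sum r(X_k)\|_{q/2}\le L\sum x_k$, so (4.1.1) gives (3.2.1). □

**4.6 Proof of Corollary 3.3:** The variables $\epsilon_k-H(0,\omega_k)$ are martingale differences with $L^q$ norms at most $2L\|X_k\|_q$. By (4.2.1) and (3.2.2), their sum has $L^q$ norm $O(\sqrt{\log n})$. With (3.2.1) this proves (3.3.1). The triangle inequality then gives (3.3.2).

Thus the standardized estimator differs from a standardized sum of independent, identically distributed variables by a term whose $L^{q/2}$ norm is at most $\Delta=Cn^{-1/2}\log n$. The summands have finite third moments. The distribution function of their sum is therefore within $O(n^{-1/2})$ of Φ, both uniformly (the Berry–Esseen theorem) and in $L^1$ (Esseen (1958)).

Adding the extra term changes the $L^1$ distance by at most Δ. For every $t>0$, Markov's inequality bounds the uniform distance by $Cn^{-1/2}+t+(\Delta/t)^{q/2}$. Take $t=\Delta^{q/(q+2)}$. □

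**4.7 Proof of Theorem 3.4(a):** We prove the assertion first with $\log N$ in place of ρ, and then, for large w, with $w^{1/4}$ in place of ρ. The first version suffices when $w^{1/4}\le\log N$, and the second suffices otherwise.

For $0<h\le1$ let $u(x)=h\tanh(x/h)$. Elementary calculation gives

$$\tfrac12\min(|x|,h)\le|u(x)|\le h,\quad |u'|\le1,\quad |u''|\le1/h,\quad |(u^2)'|\le h,\quad |(u^2)''|\le2. \tag{1}$$

**The bound $\log N$.** Take n = N and $h=N^{-1/4}$. For $|\theta|\le1$ define

$$M_0(x)=x-\theta,\qquad M_1(x)=x-\theta+\tfrac12u(x-\theta)^2 .$$

Both belong to $\mathscr M$, with root θ and slope 1. Put $u_i=u(X_i-\theta)$.

We first show that no design can keep $\sum u_i^2$ small for every θ. Let θ be uniform on $[-1,1]$, and let the data come from $M_0$. Then $X_{i+1}$ is a function of U and the variables $X_j-Y_j=\theta-\epsilon_j$, $j\le i$. Condition on U and on the deviations of these variables from their mean. What we condition on is independent of $(\theta,\bar\epsilon_i)$, and $X_{i+1}$ becomes a function of $z=\theta-\bar\epsilon_i$. If $\varphi_i$ is the centered normal density with variance $1/i$, it follows that

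$$P(|X_{i+1}-\theta|\le t)\le t\int\sup_{|\theta|\le1}\varphi_i(z-\theta)\,dz=t(1+\sqrt{2i/\pi})\le2t\sqrt i .$$

Take $t=1/(8\sqrt i)$. For $i\ge\sqrt N$ we have $t\le h$, so (1) gives

$$P\{u_{i+1}^2<1/(256\,i)\}\le1/4 .$$

Let $\Lambda=\sum_{\sqrt N\le i<N}1/i$, so that $\Lambda\sim\frac12\log N$. Give index i the weight $1/i$. By Markov's inequality, with probability at least 1/2 the indices for which $u_{i+1}^2<1/(256\,i)$ have total weight at most $\Lambda/2$. Hence, for some fixed θ,

$$P_{M_0}\Big\{\sum_{i\le N}u_i^2\ge\Lambda/512\Big\}\ge1/2 . \tag{2}$$

For given data, the values of $NR_N(T_N)$ computed under $M_0$ and under $M_1$ differ by $\frac12\sum u_i^2$, whatever the estimator. On the event in (2), one of them has absolute value at least $\Lambda/2048$.

The Kullback–Leibler divergence between the two laws of the data is $\frac18E_{M_0}\sum u_i^4\le Nh^4/8=1/8$. By Pinsker's inequality, their total variation distance is at most 1/4. Consequently

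$$\sum_{j=0}^1P_{M_j}\{N|R_N(T_N)|\ge\Lambda/2048\}\ge\tfrac12-\tfrac14,$$

and one of the two terms is at least 1/8.

**The bound $w^{1/4}$.** Now take θ = 0, $h=w^{-1/8}$, and

$$M(x)=x+\lambda h\,u(x)+\kappa\,u(x)^2,\qquad \beta=1+\lambda h .$$

Give κ and λ independent normal priors with mean 0 and variance 1/100. Let P denote the joint law of the parameters and the data. The event $B=\{|\kappa|\le1/4,\ |\lambda|\le1/4\}$ has probability at least 0.97. On B we have $3/4\le\beta\le5/4$, and $M\in\mathscr M$ by (1).

Put $n^*=N+w$, $u_i=u(X_i)$ and $W=\sum_{i\le n^*}u_i^2$. Let $\mathscr D=(U,Y_1,\dots,Y_{n^*})$. For any design, the likelihood is proportional to

$$\exp\Big\{-\tfrac12\sum_{i\le n^*}(Y_i-X_i-\lambda hu_i-\kappa u_i^2)^2\Big\}.$$

Thus, given $\mathscr D$ and either parameter, the other parameter is normal. Since $u_i^4\le h^2u_i^2$, its variance is at least

$$(100+h^2W)^{-1}. \tag{3}$$

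Let $B_n=B\cap\{n|R_n(T_n)|<ch^{-2}\}$, and suppose that the assertion fails for this c. Then

$$P(B\setminus B_n)\le1/8,\qquad N\le n\le n^* . \tag{4}$$

We derive a contradiction when c is small.

*Large W.* Given $\mathscr D$ and λ, the quantity $n^*R_{n^*}(T_{n^*})$ is affine in κ, with slope $-W/\beta$. If $h^2W>1$ and $|\lambda|\le1/4$, then (3) shows that its conditional standard deviation is at least

$$\tfrac45W(100+h^2W)^{-1/2}\ge\tfrac45h^{-2}/\sqrt{101}.$$

Hence $P(B_{n^*},\,h^2W>1)\le11c$. By (4),

$$P(B,\ h^2W>1)\le\tfrac18+11c. \tag{5}$$

*Small W.* Define

$$Z_n=\sum_{i\le n}(Y_i-X_i-\kappa u_i^2+u_i)=\sum_{i\le n}(\epsilon_i+\beta u_i).$$

The first expression shows that $Z_n$ is determined by $\mathscr D$ and κ. The second shows that

$$nR_n(T_n)=nT_n-\sum_{i\le n}u_i+Z_n/\beta .$$

For $|\lambda|\le1/4$ we have $|d\beta^{-1}/d\lambda|\ge h/2$. Given $\mathscr D$ and κ, the event $B_n$ therefore confines λ to an interval of length at most $4ch^{-3}/|Z_n|$. If $h^2W\le1$, the conditional density of λ is at most 5, by (3). Using (4), we obtain for every $\delta>0$

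$$P(B,\ h^2W\le1,\ |Z_n|\ge\delta h^{-3})\le\tfrac18+20c/\delta . \tag{6}$$

It remains to show that $Z_n$ cannot stay small when W is small. Put $\eta=1/100$, $K=\lceil\eta^{-3}h^{-2}\rceil$ and $\ell=\lfloor w/K\rfloor$. For large w we have $\ell\ge\eta^3h^{-6}/4$. Let $n_j=N+j\ell$. For $1\le j\le K$, let $W_j$ be the sum of $u_i^2$ over the block $n_{j-1}<i\le n_j$.

When $h^2W\le1$, at most $\eta K$ blocks have $W_j>\eta^2$. Thus there is a nonrandom j with

$$P(h^2W\le1,\ W_j>\eta^2)\le\eta .$$

On $B\cap\{W_j\le\eta^2\}$, the Cauchy–Schwarz inequality bounds the absolute sum of $\beta u_i$ over this block by $2\eta\sqrt\ell$. The sum of the $\epsilon_i$ over the block is normal with variance ℓ. Its absolute value is at least $4\eta\sqrt\ell$, except on an event of probability at most $4\eta$.

When both bounds hold, $|Z_{n_j}-Z_{n_{j-1}}|\ge2\eta\sqrt\ell$. One of $|Z_{n_j}|$ and $|Z_{n_{j-1}}|$ is then at least $\delta h^{-3}$, where $\delta=\eta^{5/2}/2$. Applying (6) at these two times gives

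$$P(B,\ h^2W\le1)\le5\eta+\tfrac14+40c/\delta . \tag{7}$$

Adding (5) and (7), we get $0.97\le0.425+(11+40/\delta)c$. This is false for a sufficiently small absolute constant c. □

**4.8 Proof of Theorem 3.4(b):** Take $X_1=0$, and let $D=D_0$ for the constants in Remarks 2.7. The case w = 0 is Theorem 3.2. For $w\ge1$ put $h=w^{-1/8}$ and $J=\lceil h^{-4}\rceil$. For large N we have $N-2J\ge N/2$. The procedure has three stages.

First, run the steered design with horizon $N-2J$, and call its middle level $X^*$. By (4.5.1), $\|X^*\|_4\le CN^{-1/2}\le Ch^4$.

Second, take J observations at each of $X^*+h$ and $X^*-h$. Divide the difference of the two mean responses by 2h, and let $\tilde\beta$ be the larger of this quotient and 1/2. The bias of the quotient is at most $|X^*|+h$, since $|\ddot M|\le1$. Its noise is normal with variance at most $h^2$. Using also (3.2.2), we have

$$\|1/\tilde\beta-1/\beta\|_4\le Ch,\qquad \|S_N\|_4\le C(1+Jh+\sqrt J)\le Ch^{-3}.$$

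Third, for $k\ge N$ set $X_{k+1}=X^*-aS_k$, where $a=h^6/D$. Then $\|X_{N+1}\|_4\le Ch^3$, and $X_{k+1}=X_k-aY_k$ for $k>N$. By (4.2.2), $\|X_k\|_4^2\le Ch^6$ for all $k>N$. It follows that

$$\|S_n\|_4=\|X^*-X_{n+1}\|_4/a\le Ch^{-3},\qquad n\ge N .$$

Adding the contributions of the three stages, we find for $n\le N+w$ that

$$\sum_{k\le n}\|X_k\|_4^2\le C(\log N+Jh^2+wh^6)\le C(\log N+h^{-2}).$$

Take $T_n=\bar X_n-\bar Y_n/\tilde\beta$. By (4.1.2) and Hölder's inequality,

$$n\|R_n(T_n)\|_2\le C(h\cdot h^{-3}+\log N+h^{-2})\le C\rho .\qquad\square$$

## 5. DISCUSSION AND SUMMARY

Lemma 4.1 separates the remainder into two parts. Curvature contributes an amount governed by the control cost $\sum(X_i-\theta)^2$. Ignorance of the slope contributes only through the cumulative response $S_n$. Keeping $S_n$ small at all times requires a dispersed design, and balancing the two parts gives $n^{-3/4}$. Making $S_n$ small at one prescribed time requires only logarithmic control cost, the same order as for the adaptive procedures of Lai and Robbins (1979).

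Theorem 3.1(a) needs only Ruppert's local assumptions. Theorem 3.2 uses global ones, as finite-sample bounds usually do, and its dependence on D has not been optimized. Since the steered design stays close to θ, the slow RM design with least squares remains the natural choice when the slope is also of interest.

The optimality in Theorem 3.4 concerns the remainder in (1.2) over a class with bounded second derivative. We do not claim that the consequences in Corollary 3.3 are themselves optimal. In particular, squaring (3.3.2) gives a second-order term $n^{-3/2}\log n$. This exceeds by a logarithm the order that Li et al. (2022) obtain with two evaluations of each noise realization.
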